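\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\err}{\operatorname{err}}

\title{Sharp Smoothness Thresholds for Transformer Networks\\ with One Attention Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much smoothness a Transformer with one attention layer can exploit on long sequences. The input has $n$ tokens of dimension $d$, and an attention layer with $H$ heads of size $S$ is followed by $\ell$ ReLU feed-forward layers of width $W$. For $H=S=\ell=1$, Jiao, Lai, Sun, Wang and Yan proved the $L^p$ approximation rate $W^{-s/(dn)}$ at smoothness $s\le 1$, and asked about smoother targets. We show that the threshold is the product $HS\ell$. First, the rate $W^{-s/(dn)}$ holds for H\"older and Sobolev targets of every smoothness $s<HS\ell$, with attention that only averages columns. The proof uses a Kolmogorov--Arnold representation that preserves higher-order smoothness. Second, for $s>HS\ell$ the best exponent is $(HS\ell+O(1/n))/(dn)$. This remains true with softmax attention, unbounded weights, any embedding dimension and arbitrary token-wise preprocessing. In particular, the restriction $s\le1$ cannot be removed for the original architecture. Lastly, for $L$ blocks of averaging attention the threshold lies between $HSL(L-1)/2$ and $HSL(L+1)$.
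\end{abstract}

\section{Introduction}

In a Transformer \cite{vaswani}, tokens exchange information only through attention. A layer with $H$ heads of size $S$ gives each token $HS$ real numbers, whereas a sequence of $n$ tokens of dimension $d$ has $dn$ entries. In practice $HS$ does not grow with $n$. It is therefore natural to ask what this narrow channel costs in approximation power.

For rough targets it costs very little. Transformers are universal approximators in $L^p$ \cite{yun}, even with one attention layer and one head of size one \cite{kajitsuka}. Jiao, Lai, Sun, Wang and Yan \cite{jiao} showed that such a head, placed between two feed-forward layers of width $W$, attains the rate $W^{-s/(dn)}$ for targets of smoothness $s\le1$. Using the Kolmogorov--Arnold representation of Schmidt-Hieber \cite{sh}, they also gave a construction in which attention only averages columns. They left open whether either method extends to higher smoothness \cite[Section 3]{jiao}. Lai and Sun \cite{laisun} and de Feo \cite{defeo} later obtained the exponent $s/(dn)$ for $s>1$. Both use at least $dn$ attention channels, which is enough to copy the entire input into every token.

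Less is known about lower bounds. Those based on the VC-dimension miss the upper bounds by a constant factor in the exponent \cite{he}, and the matching bound in \cite{defeo} requires the weights to depend continuously on the target. The closest result to ours is due to Yu, Jiang, Bao, Yu and Li \cite{yu}. For retrieval tasks, they proved that a one-layer Transformer with too few heads and bounded weights needs $\varepsilon^{-k}$ parameters for uniform error $\varepsilon$, where $k$ is about $n/(4H(S+1)+4)$ in our notation.

We find the exact trade-off between attention size, depth and smoothness. Our contributions are the following.
\begin{itemize}
\item With $\ell$ feed-forward layers after the attention layer, we prove the rate $W^{-s/(dn)}$ for all $s<HS\ell$. The depth, the heads and the embedding dimension do not depend on $n$. The main tool is a Kolmogorov--Arnold representation with $\kappa$ inner sums that preserves smoothness up to order $\kappa$.
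\item We prove that this rate is optimal up to a logarithm, and that on long sequences it fails for every $s>HS\ell$. The lower bounds hold in $L^1$ for softmax attention with no restriction on the weights.
\item For deep Transformers with averaging attention, we show that the threshold grows quadratically with the depth.
\end{itemize}

\subsection{Organization}
Section \ref{sec:results} introduces the network classes and states the results. Section \ref{sec:disc} discusses their scope and the sources of the techniques. Section \ref{sec:proofs} contains the proofs.

\section{Summary of Results}\label{sec:results}

\textit{Notation.} Put $[m]=\{1,\dots,m\}$, $N=dn$ and $\Omega=[0,1]^{d\times n}$. The columns of $X\in\Omega$ are $X_1,\dots,X_n$, and its entries, in a fixed order, are $x_1,\dots,x_N$. We write $\sigma_R$ for the entrywise ReLU and $\sigma_S$ for the column-wise softmax. The $L^p$ norm of a matrix-valued function on $\Omega$ is that of its Frobenius norm. Throughout, $1\le p<\infty$ and $W\ge2$. Constants, including those in $\lesssim$ and $\gtrsim$, may depend on $d,n,s,p,H,S$ and the depth. They never depend on $W$, the weights or the target, and they depend on the embedding dimension only where we say so.

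\subsection{Approximation Rates for H\"older and Sobolev Functions}

We use the architecture of \cite{jiao}. The embedding is $\mathcal E_{in}(X)=E_{in}X+P_{pos}\in\R^{D\times n}$, where $P_{pos}$ is a positional encoding, and the projection is $\mathcal E_{out}(Z)=E_{out}Z\in\R^{d\times n}$. The self-attention and feed-forward layers are
\begin{align*}
\mathcal F^{(SA)}(Z)&=Z+\sum_{h=1}^H W_h^{(O)}W_h^{(V)}Z\,\sigma_S\big[(W_h^{(K)}Z)^\top W_h^{(Q)}Z\big],\\
\mathcal F^{(FF)}(Z)&=Z+W^{(2)}\sigma_R\big[W^{(1)}Z+b^{(1)}\mathbf 1_n^\top\big]+b^{(2)}\mathbf 1_n^\top .
\end{align*}
Here $W_h^{(V)},W_h^{(K)},W_h^{(Q)}\in\R^{S\times D}$, $W_h^{(O)}\in\R^{D\times S}$, $W^{(1)}\in\R^{W\times D}$ and $W^{(2)}\in\R^{D\times W}$. An attention layer is \emph{averaging} if its key and query matrices vanish.

Let $\cT^1(D,H,S,W,\ell)$ be the class of networks
\[
\mathcal E_{out}\circ\mathcal F^{(FF)}_\ell\circ\dots\circ\mathcal F^{(FF)}_1\circ\mathcal F^{(SA)}\circ\mathcal F^{(FF)}_0\circ\mathcal E_{in}.
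\]
When the other dimensions are fixed, the number of parameters is of order $W$. The $L^p$ approximants of \cite[Section 2.1]{jiao} belong to $\cT^1(d,1,1,W,1)$.

For lower bounds we use a larger class $\overline{\cT}{}^1(D,H,S,W,\ell)$. In it, $\mathcal F^{(FF)}_0\circ\mathcal E_{in}$ is replaced by $X\mapsto(e_1(X_1),\dots,e_n(X_n))$, with arbitrary Borel maps $e_j:[0,1]^d\to\R^D$.

\begin{definition}[Target classes]
For $s>0$, the H\"older ball consists of all $f:\Omega\to\R$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, those of the top order being $(s-\lceil s\rceil+1)$-H\"older with constant $1$. For integer $s$, the Sobolev ball is the unit ball of $W^{s,p}(\Omega)$. Let $\cB^s$ denote either ball. For a class $\cT$ of networks, set
\[
\err_s(\cT)=\sup_{F:\ F_{u,j}\in\cB^s\ \forall u,j}\ \inf_{\cN\in\cT}\|\cN-F\|_{L^p(\Omega)} .
\]
\end{definition}

\begin{theorem}\label{thm:upper}
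Let $\kappa=HS\ell$, and suppose that $dn\ge\kappa$ and $D\ge2d+2\kappa+1$. Then
\[
\err_s\big(\cT^1(D,H,S,W,\ell)\big)\lesssim
\begin{cases}
W^{-s/(dn)}, & s<\kappa,\\
W^{-\kappa/(dn)}(\log W)^{2\kappa-2}, & s\ge\kappa .
\end{cases}
\]
The attention layer can be taken to be averaging.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $s>0$ and $\overline\cT=\overline{\cT}{}^1(D,H,S,W,\ell)$.
\begin{enumerate}
\item[(i)] If $d(n-1)>HS$, then, with a constant independent of $D$,
\[
\err_s(\overline\cT)\gtrsim W^{-\beta}(\log W)^{-s/(n-2)},\qquad
\beta=\frac{HS\ell}{d(n-1)-HS}\Big(1+\frac{s}{n-2}\Big).
\]
\item[(ii)] With a constant depending on $D$, we have $\err_s(\overline\cT)\gtrsim (W\log W)^{-s/(dn)}$.
\end{enumerate}
\end{theorem}

Since $dn\beta=HS\ell+O(1/n)$, the two theorems give the threshold.

\begin{corollary}\label{cor}
Fix $d,s,H,S,\ell$ and $D\ge 2d+2HS\ell+1$. For either $\cT^1$ or $\overline{\cT}{}^1$, define the exploited smoothness by
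\[
s_n=dn\cdot\liminf_{W\to\infty}\frac{\log(1/\err_s)}{\log W}.
\]
Let $n\ge\max\{3,HS\ell/d\}$. If $s\le HS\ell$, then $s_n=s$. If $s>HS\ell$, then $HS\ell\le s_n\le HS\ell+O(1/n)$. In particular,
\[
\lim_{n\to\infty}s_n=\min\{s,\,HS\ell\}.
\]
\end{corollary}

Three remarks follow, and Table \ref{tab} compares the results with earlier ones.

First, take $H=S=\ell=1$. For $n\ge3$, Theorem \ref{thm:lower}(ii) shows that the $L^p$ rates of \cite[Section 2.1]{jiao} are optimal up to a logarithm for networks of that form. Theorem \ref{thm:lower}(i) shows that they extend to no $s>1$ on long sequences. For $s=2$, for example, $\beta<2/(dn)$ as soon as $n\ge7$.

Second, each further derivative costs one channel or one layer. Smoothness $s$ is fully exploited by a head of size $\lfloor s\rfloor+1$ followed by one layer, and also by a head of size one followed by $\lfloor s\rfloor+1$ layers.

Third, the upper bound uses only averaging, while the lower bound allows every softmax pattern. So in a single layer, data-dependent attention does not raise the threshold. This is a converse to the observation in \cite{jiao} that averaging suffices.

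\begin{table}[t]
\centering\small
\caption{Size needed for $L^p$ error $\varepsilon$. Channels are counted as $HS$ summed over the active attention layers. Size means blocks in \cite{he} and parameters elsewhere.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Smoothness & Channels & Upper bound & Lower bound\\
\midrule
\cite{jiao} & $s\le1$ & $1$ & $\varepsilon^{-dn/s}$ & \\
\cite{he} & $s\le1$ & one head & $\varepsilon^{-dn/s}$ & $\varepsilon^{-dn/(4s)}$\\
\cite{laisun} & $s>0$ & $\ge dn$ & $\varepsilon^{-dn/s}$ & \\
\cite{defeo} & integer $s$ & $\ge dn$ & $\varepsilon^{-dn/s}$ & matching, for continuous selection\\
\midrule
This paper & $s<HS\ell$ & $HS$ & $\varepsilon^{-dn/s}$ & $\varepsilon^{-dn/s}/\log(1/\varepsilon)$\\
This paper & $s>HS\ell$ & $HS$ & $\varepsilon^{-dn/(HS\ell)-o(1)}$ & $\varepsilon^{-(1-O(1/n))\,dn/(HS\ell)}$\\
\bottomrule
\end{tabular}
\end{table}

The bound in Theorem \ref{thm:lower}(i) weakens as $s$ grows with $n$ fixed. The next result gives one polynomial that is hard at every width.

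\begin{theorem}\label{thm:poly}
Let $k=d(n-2)$, and let $y_1,\dots,y_k$ be the entries of $X_3,\dots,X_n$. Let $\cN\in\overline{\cT}{}^1(D,H,S,W,\ell)$. Put $R=HS$ if its attention layer is averaging, and $R=H(S+1)$ otherwise. If $k>R$, then
\[
\Big\|\cN_{1,1}-\sum_{i=1}^k (X_{1,2})^{i-1}y_i\Big\|_{L^1(\Omega)}\gtrsim W^{-R\ell/(k-R)} .
\]
\end{theorem}

\subsection{A Kolmogorov--Arnold Representation of Higher Order}

Fix an integer $\kappa\ge1$ and put $B=2^{N+1}$. Let $b_l(x)$ be the $l$-th binary digit of $x\in[0,1)$. We divide the digit positions into $\kappa$ classes, where class $a\in[\kappa]$ consists of the positions $l(a,t)=a+\kappa(t-1)$, $t\ge1$. Each class gives one inner sum:
\[
\Phi_a(X)=\sum_{i=1}^N2^{i-1}\phi_a(x_i),\qquad \phi_a(x)=\sum_{t\ge1}b_{l(a,t)}(x)\,B^{-\kappa t}.
\]
Write $\Phi=(\Phi_1,\dots,\Phi_\kappa)$, and let $\Phi^J$ be its truncation to $t\le J$. For $r\in\mathbb N_0^\kappa$, put $v_r=(B^{\kappa r_a+a-1})_{a\in[\kappa]}$.

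\begin{proposition}\label{prop:ka}
Let $0<s\le\kappa$ and $f\in\cB^s$. There are compactly supported, continuous, piecewise linear functions $g_r:\R\to\R$ such that
\[
f=\sum_{r\in\mathbb N_0^\kappa}g_r(\langle v_r,\Phi\rangle)\quad\text{in }L^p(\Omega).
\]
Put $\mu_J=1$ if $s<\kappa$, and $\mu_J=J^{\kappa-1}$ if $s=\kappa$. For each $J\ge1$ there is a set $\Lambda_J\subseteq\{0,\dots,J\}^\kappa$, independent of $f$, such that the functions $g_r$ with $r\in\Lambda_J$ have $\lesssim\mu_J2^{NJ}$ knots in total and
\[
\Big\|f-\sum_{r\in\Lambda_J}g_r(\langle v_r,\Phi^J\rangle)\Big\|_{L^p(\Omega)}\lesssim\mu_J2^{-sJ}.
\]
\end{proposition}

For $\kappa=1$, the map $\Phi$ is the inner sum of \cite{sh} written in another base.

\subsection{Deep Transformers with Column Averaging}

Let $\cT^{av}(D,H,S,W,L)$ be the class of networks with $L$ blocks between $\mathcal E_{in}$ and $\mathcal E_{out}$, each block being an averaging attention layer followed by a feed-forward layer.

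\begin{theorem}\label{thm:deep}
Let $L\ge2$.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:upper} holds for $\cT^{av}(D,H,S,W,L)$ with $\kappa=HSL(L-1)/2$.
\item[(ii)] Let $F(X)=(X_n,\dots,X_1)$ and $k=d\lfloor n/2\rfloor>HSL$. For every $D$ and $\cN\in\cT^{av}(D,H,S,W,L)$,
\[
\|\cN-F\|_{L^1(\Omega)}\gtrsim W^{-HSL(L+1)/(2k-2HSL)} .
\]
\end{enumerate}
\end{theorem}

Thus on long sequences the threshold lies between $HSL(L-1)/2$ and $HSL(L+1)$. All our lower bounds also allow the column-dependent biases of \cite[Section 2.3]{jiao}, because their proofs never use that different positions share biases.

\section{Discussions and Related Works}\label{sec:disc}

\textbf{Piecewise constants and higher smoothness.} As noted in \cite[Section 3]{jiao}, piecewise constant approximation is at best of first order in the mesh size. Our approximants are piecewise constant outside a small set and obey this limit. The gain is that about $2^{NJ}$ neurons can produce a function that is piecewise constant on $2^{\kappa NJ}$ cubes.

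The sum over $\Lambda_J$ is a sparse grid \cite{bg} in the $\kappa$ digit classes, and tilting the index set to remove logarithms is in the spirit of \cite{gk}. Interlacing digits to capture higher smoothness is an idea from Dick's work on quasi-Monte Carlo rules \cite{dick}. Estimate \eqref{eq:block} below is an $L^p$ analogue of his bounds on Walsh coefficients. The step specific to Transformers is that every term of the sparse grid is a ridge function of the same $\kappa$ sums.

\textbf{Lower bounds for attention.} Viewing attention as a communication channel goes back at least to \cite{sht}, and the role of head size is studied in \cite{ayb,yu}. With unbounded weights, one real number can carry any finite amount of information. We therefore count the linear regions of the layers that read it, as in \cite{raghu}.

Softmax causes a further difficulty. Its denominators add $H$ variables, which is why $S+1$ appears in Theorem \ref{thm:poly}. Theorem \ref{thm:lower}(i) removes this loss by comparing networks for different targets whose attention outputs have the same order type. Order types are counted by the method of \cite{gp}. Theorem \ref{thm:lower}(ii) combines known devices: treating exponentials as parameters on a grid \cite{bw}, counting signs layer by layer \cite{bmm}, and shifting the grid to pass to $L^1$ \cite{siegel}.

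\textbf{Scope.} Our rates describe $W\to\infty$ for fixed $n$, and the constants depend on $n$. The lower bounds concern token-wise outputs. They do not cover a readout that sums over tokens, or networks with several active softmax layers. We do not know whether the logarithms at $s=HS\ell$ are necessary, nor the exact threshold in Theorem \ref{thm:deep}.

\section{Proofs}\label{sec:proofs}

We use two elementary facts. An attention layer with all $W_h^{(O)}=0$ is the identity. A continuous piecewise linear function on $\R$ that has $m$ knots and is constant near $-\infty$ equals a constant plus a linear combination of $m$ ReLUs.

\subsection{Proof of Proposition \ref{prop:ka}}

\textbf{Step 1: Decomposition.} Let $b_l(X)\in\{0,1\}^N$ be the vector of $l$-th digits of the entries of $X$. Under Lebesgue measure these vectors are independent and uniform. Let $M_l$ be the operator that averages over $b_l$. For $m\ge0$, let $E^a_m$ average over all $b_{l(a,t)}$ with $t>m$, and put $E^a_{-1}=0$. These operators are commuting contractions of $L^p$. Define
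\[
f_r=\prod_{a=1}^\kappa\big(E^a_{r_a}-E^a_{r_a-1}\big)f,\qquad r\in\mathbb N_0^\kappa .
\]
The function $f_r$ depends only on the vectors $b_{l(a,t)}$ with $t\le r_a$. There are $|r|=\sum_a r_a$ of these. The sum of $f_r$ over $r\in\{0,\dots,m\}^\kappa$ is the average of $f$ on dyadic cubes of side $2^{-\kappa m}$, which tends to $f$ in $L^p$.

\textbf{Step 2: Size of the terms.} For $i\in[\kappa]$ put $w_i=\min\{1,\max\{0,s-i+1\}\}$. These weights are nonincreasing and sum to $s$. Let $\Delta_hf=f(\cdot+h)-f$. For $0\le q\le\lceil s\rceil$,
\begin{equation}\label{eq:diff}
\|\Delta_{h_1}\cdots\Delta_{h_q}f\|_{L^p}\lesssim\prod_{i=1}^q\|h_i\|^{w_i},
\end{equation}
where the norm is over those $X$ for which all $2^q$ evaluation points lie in $\Omega$. Indeed, since $\Omega$ is convex, the difference equals $\int_{[0,1]^q}\partial_{h_1}\cdots\partial_{h_q}f(X+\sum_it_ih_i)\,dt$, and Minkowski's inequality applies. In the H\"older case with $q=\lceil s\rceil$, use this formula in the first $q-1$ directions and the H\"older condition in the last.

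Order the classes so that $r_{a_1}\ge\dots\ge r_{a_\kappa}$. Let $q$ be the smaller of $\lceil s\rceil$ and the number of nonzero entries of $r$. For $i\le q$ put $l_i=l(a_i,r_{a_i})$. These positions are distinct. For $m\ge1$ we have $E^a_m-E^a_{m-1}=E^a_m(I-M_{l(a,m)})$, so
\[
\|f_r\|_{L^p}\le2^\kappa\Big\|\prod_{i\le q}(I-M_{l_i})f\Big\|_{L^p}.
\]
The operator $M_l$ is the mean of the $2^N$ operators that flip a prescribed subset of the digits in $b_l$. A flip translates $X$ by a vector in $2^{-l}\{-1,0,1\}^N$ and leaves all other digit positions unchanged. At each $X$, the function on the right is therefore, up to sign, a mean of differences $\Delta_{h_1}\cdots\Delta_{h_q}f(X)$ with $h_i\in2^{-l_i}\{-1,0,1\}^N$ and all evaluation points in $\Omega$. There are at most $3^{Nq}$ such tuples. Summing \eqref{eq:diff} over them and using $l_i\ge\kappa(r_{a_i}-1)$ gives
\[
\|f_r\|_{L^p}\lesssim2^{-\kappa\sum_{i=1}^{\kappa}w_ir_{a_i}},
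\]
where the terms with $i>q$ in the exponent are zero.

Let $\osc r=\max_ar_a-\min_ar_a$. Then
\[
\kappa\sum_iw_ir_{a_i}-s|r|=\sum_{i<j}(w_i-w_j)(r_{a_i}-r_{a_j})\ge(w_1-w_\kappa)\osc r .
\]
Put $\lambda=w_1-w_\kappa$ if $\kappa\ge2$. If $\kappa=1$, then $\osc r=0$ and we put $\lambda=1$. In both cases
\begin{equation}\label{eq:block}
\|f_r\|_{L^p}\lesssim2^{-s|r|-\lambda\osc r},
\end{equation}
and $\lambda>0$ unless $s=\kappa\ge2$. In particular, $\sum_rf_r$ converges absolutely to $f$.

\textbf{Step 3: Each term is a ridge function of $\Phi$.} Let $\nu_{a,t}=\sum_i2^{i-1}b_{l(a,t)}(x_i)$. This integer lies in $[0,2^N-1]$ and determines $b_{l(a,t)}(X)$. We have
\[
\langle v_r,\Phi(X)\rangle=\sum_{a,t}\nu_{a,t}\,B^{\kappa(r_a-t)+a-1}.
\]
The exponents are distinct integers, and they are nonnegative exactly when $t\le r_a$. The terms with negative exponents sum to at most $(2^N-1)/(B-1)<1/2$. The remaining terms form an integer $z$, which takes $2^{N|r|}$ values and determines $f_r(X)$.

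For each such $z$, take the trapezoid that equals the corresponding value of $f_r$ on $[z,z+\frac12]$ and vanishes outside $[z-\frac14,z+\frac34]$. Let $g_r$ be the sum of these trapezoids. It has at most $4\cdot2^{N|r|}$ knots, and $f_r=g_r(\langle v_r,\Phi\rangle)$. If $J\ge\max_ar_a$, truncation removes only terms with negative exponents. Hence also $f_r=g_r(\langle v_r,\Phi^J\rangle)$.

\textbf{Step 4: Truncation.} Let $\theta=\lambda/(2s)$ and $\Lambda_J=\{r:|r|+\theta\osc r\le J\}$. Given $|r|$ and $m=\osc r$, there are at most $(2m+1)^\kappa$ choices of $r$, since each entry is within $m$ of $|r|/\kappa$. If $\lambda>0$, summing geometric series in $|r|$ gives
\begin{align*}
\sum_{r\in\Lambda_J}2^{N|r|}&\lesssim\sum_{m\ge0}(2m+1)^\kappa\,2^{N(J-\theta m)}\lesssim2^{NJ},\\
\sum_{r\notin\Lambda_J}\|f_r\|_{L^p}&\lesssim\sum_{m\ge0}(2m+1)^\kappa\,2^{-s(J-\theta m)-\lambda m}\lesssim2^{-sJ}.
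\end{align*}
If $\lambda=0$, then $\Lambda_J=\{|r|\le J\}$. At most $(t+1)^{\kappa-1}$ indices have $|r|=t$, so both bounds hold with an extra factor $J^{\kappa-1}$. \qed

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:deep}(i)}

For $s>\kappa$, the ball $\cB^s$ lies in a constant multiple of $\cB^\kappa$. So assume $s\le\kappa$.

We treat both theorems at once. Consider feed-forward layers numbered $0,1,\dots,\ell$, where each layer $i\ge1$ is preceded by an averaging layer with $\rho_i\le HS$ scalar channels. Put
\[
\kappa=\sum_{i=1}^\ell\rho_i(\ell-i+1).
\]
Theorem \ref{thm:upper} is the case $\rho_1=HS$ and $\rho_2=\dots=\rho_\ell=0$. Theorem \ref{thm:deep}(i) is the case $\ell=L-1$ and $\rho_i=HS$ for all $i$, with the identity as the attention layer of the first block.

Fix $J\ge1$ and let $M=B^{\kappa J}$. Each code $I_a=M\Phi_a^J(X)$ is an integer in $[0,M)$ and takes $2^{NJ}$ values. Distribute the $\kappa$ codes among the channels, giving $\ell-i+1$ codes to each channel that precedes layer $i$. A channel with codes $I_{a_1},\dots,I_{a_m}$ will carry
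\[
Y=M^{m-1}I_{a_1}+M^{m-2}I_{a_2}+\dots+I_{a_m}.
\]

\textbf{Step 1: Encoding.} The embedding stores $X_j$ and the position $j$ in column $j$, and sets the other coordinates to zero. Each $Y$ is a sum of $N$ functions of single entries of $X$, each constant on dyadic intervals of length $2^{-\kappa J}$. Hence the contribution of token $j$ to $Y$ is a sum over $u\in[d]$ of step functions of $X_{u,j}+2j$. The intervals $[2j,2j+1]$ are disjoint, so the same step functions serve all positions.

Replace the jumps by linear ramps of total length at most $\delta$ in each interval $[2j,2j+1]$, and interpolate linearly between these intervals. Layer $0$ writes the resulting contributions into new coordinates, one for each channel. It needs $\lesssim2^{\kappa J}\le2^{NJ}$ neurons. Its output is bounded independently of $\delta$, and it is exact outside a subset of $\Omega$ of measure at most $N\delta$. In the next two steps, $X$ lies outside this subset.

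\textbf{Step 2: Summing and unpacking.} An averaging layer whose output matrices are scaled by $n$ writes the sums $Y$ of its $\rho_i$ channels into new coordinates of every token.

Suppose a channel has $m\ge2$ codes. If $I_{a_1}=z$, then $Y\in[M^{m-1}z,M^{m-1}(z+1)-1]$. These intervals are disjoint, so $I_{a_1}$ is a continuous piecewise linear function of $Y$ with at most $2\cdot2^{NJ}$ knots. One layer stores $I_{a_1}$ in a new coordinate. The next layer treats $Y-M^{m-1}I_{a_1}$ in the same way, and so on. After $m-1$ layers, the last code is a linear function of the stored coordinates.

A channel preceding layer $i$ has $m-1=\ell-i$, so layers $i,\dots,\ell-1$ suffice. All channels are processed in parallel. At the input of layer $\ell$, the vector $\Phi^J(X)$ is thus a linear function of each column.

\textbf{Step 3: Output.} Let $g_r^{u,j}$ be the functions given by Proposition \ref{prop:ka} for $F_{u,j}$. At position $j'$, layer $\ell$ writes
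\[
\sum_{j=1}^n\sum_{r\in\Lambda_J}g^{u,j}_r\big(\langle v_r,\Phi^J(X)\rangle+T(j'-j)\big)
\]
into the $u$-th output coordinate. The functions $g_r^{u,j}$ have compact support, so for large $T$ only $j=j'$ contributes. This layer needs $\lesssim\mu_J2^{NJ}$ neurons.

We have used $d+1$ input coordinates, at most $\kappa$ contributions, $\kappa$ sums and unpacked codes, and $d$ outputs. So $D=2d+2\kappa+1$ suffices.

\textbf{Step 4: Error.} Only layer $0$ depends on $\delta$, so the network is bounded independently of $\delta$. For small $\delta$, Proposition \ref{prop:ka} therefore gives $\|\cN-F\|_{L^p}\lesssim\mu_J2^{-sJ}$, at width at most $C\mu_J2^{NJ}$. Take the largest $J$ for which this width is at most $W$. If there is none, then $W$ is bounded and the zero network suffices. Otherwise $J\lesssim\log W$, and since $s\le\kappa\le N$ the error is
\[
\lesssim\mu_J^{1+s/N}W^{-s/N}\le\mu_J^2W^{-s/N}.
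\]
This proves both statements. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the following weak form of Warren's bound \cite{warren}. The version that allows zero signs is \cite[Corollary 2.1]{gj}.

\begin{lemma}\label{lem:warren}
Any $t\ge1$ real polynomials in $q$ variables, of degree at most $\Delta\ge1$, take at most $(22\Delta t)^q$ sign vectors in $\{-1,0,1\}^t$.
\end{lemma}

Let $P$ be a finite set. A family of subsets of $P$ has \emph{order $R$}, with constant $C_0$, if any $t\ge1$ of its members cut $P$ into at most $C_0t^R$ nonempty parts. For a map $\Psi$ from $P$ to a Euclidean space, let $\cA(\Psi)$ be the family of sets $\{z\in P:\alpha(\Psi(z))>0\}$ with $\alpha$ affine. If $\Psi$ takes values in $\R^R$, then $\cA(\Psi)$ has order $R$ with constant $22^R$, by Lemma \ref{lem:warren}.

\begin{definition}[Decoder]
Let $\Psi_1,\dots,\Psi_\ell$ be vector-valued maps on $P$, each a subvector of the next. A \emph{decoder} of width $W$ with these inputs has hidden vectors $\zeta_i=\sigma_R[\alpha_i(\Psi_i,\zeta_1,\dots,\zeta_{i-1})]\in\R^W$, $i\in[\ell]$, with $\alpha_i$ affine. Its output is a real affine function of $(\Psi_\ell,\zeta_1,\dots,\zeta_\ell)$.
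\end{definition}

In the next lemma the decoders may have different inputs. They need only share the families $\cA_i$.

\begin{lemma}\label{lem:decode}
Let $P=\{0,\dots,Q-1\}^k$, and let $\cA_1,\dots,\cA_\ell$ have orders $R_1,\dots,R_\ell$ with constant $C_0$. Suppose that for each $u\in[k]$ there is a decoder $g_u$ of width $W$, with inputs satisfying $\cA(\Psi^u_i)\subseteq\cA_i$ for all $i$, such that
\begin{equation}\label{eq:recover}
Q^{-k}\sum_{z\in P}|g_u(z)-z_u|\le\frac1{4k}.
\end{equation}
Then $Q^{k-R_\ell}\le C_1W^{R_1+\dots+R_\ell}$, where $C_1$ depends only on $k,\ell,C_0$ and the $R_i$.
\end{lemma}

\begin{proof}
We refine a partition of $P$ layer by layer, starting from the trivial one. Suppose that on each part, every neuron in the first $i-1$ layers of every decoder is either always active or always inactive. On one part, each preactivation in layer $i$ of $g_u$ then agrees with an affine function of $\Psi_i^u$. The set where it is positive is the intersection of that part with a member of $\cA_i$. Cutting each part by these $kW$ members extends the hypothesis to layer $i$, and multiplies the number of parts by at most $C_0(kW)^{R_i}$.

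After $\ell$ steps, each $g_u$ agrees on each part with an affine function of $\Psi^u_\ell$. Cut once more by the sets $\{g_u>m+\frac12\}$, for $u\in[k]$ and $0\le m<Q$. This multiplies the number of parts by at most $C_0(kQ)^{R_\ell}$.

By \eqref{eq:recover} and Markov's inequality, at least half of the points $z$ satisfy $|g_u(z)-z_u|<\frac12$ for all $u$. No two of these lie in the same final part. Hence
\[
Q^k/2\le C_0^{\ell+1}(kW)^{R_1+\dots+R_\ell}(kQ)^{R_\ell}.\qedhere
\]
\end{proof}

Now let $\cN\in\overline{\cT}{}^1(D,H,S,W,\ell)$ and fix $X_1$. After the attention layer, the first column is
\begin{equation}\label{eq:att}
e_1(X_1)+\sum_{h=1}^HW_h^{(O)}\frac{A_h}{Z_h},\qquad
A_h=\sum_{j=1}^n\pi_{h,j}W_h^{(V)}e_j(X_j),\qquad Z_h=\sum_{j=1}^n\pi_{h,j},
\end{equation}
where $\pi_{h,j}=\exp\langle W_h^{(K)}e_j(X_j),W_h^{(Q)}e_1(X_1)\rangle$. Unrolling the residual connections shows that $\cN_{1,1}$ is a decoder of width $W$ whose inputs all equal $\Psi=(A_h/Z_h)_{h\in[H]}\in\R^{HS}$. This holds for every $D$.

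Call a map $\Psi=(A_h/Z_h)_{h\in[H]}$ on a product $P=P_2\times\dots\times P_n$ an \emph{attention map} if each $A_h:P\to\R^S$ and each $Z_h:P\to(0,\infty)$ is a sum of functions of single factors. The map in \eqref{eq:att} has this form on every product grid of the tokens $X_2,\dots,X_n$.

\begin{lemma}\label{lem:types}
Suppose that $|P_j|\le V$ for all $j$, where $V\ge2$. As $\Psi$ ranges over all attention maps on $P$, there are at most $\exp(C_2V\log V)$ distinct families $\cA(\Psi)$. The constant $C_2$ depends only on $n,H,S$.
\end{lemma}

\begin{proof}
An attention map is specified by the values of its single-factor functions, which are at most $nH(S+1)V$ real parameters. Form the matrix with $HS+1$ rows whose column at $z\in P$ is $\prod_hZ_h(z)\cdot(1,\Psi(z))$. Its entries are polynomials of degree at most $H$ in the parameters. The members of $\cA(\Psi)$ are the sets on which vectors in its row space are positive.

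The signs of all square minors determine $\cA(\Psi)$. Indeed, they identify a set of rows that is a basis of the row space. For a matrix of full row rank, the signs of the maximal minors determine the sign vectors of the row space; this is the fact that the chirotope of an oriented matroid determines its covectors \cite[Chapter 3]{om}.

There are $\lesssim V^{n(HS+1)}$ minors, each of degree at most $H(HS+1)$. Lemma \ref{lem:warren} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Put $k=d(n-1)$, $R=HS$ and $\eta=1/(8k)$. Take $C_1$ from Lemma \ref{lem:decode} with $C_0=22^R$ and all $R_i=R$. Let $Q\ge3$ be the least integer with
\begin{equation}\label{eq:Q}
Q^{k-R}>C_1W^{R\ell}.
\end{equation}
Let $K=\lceil C_3(Q\log Q)^{1/(n-2)}\rceil$ and $V=(KQ)^d$. Since $K^k/V=(K^{n-2}/Q)^d$, we can choose the constant $C_3$ so large that
\begin{equation}\label{eq:K}
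K^k/(2k^2)>C_2V\log V .
\end{equation}

\textbf{Step 1: Targets.} Write $y\in[0,1]^k$ for the entries of $X_2,\dots,X_n$. Fix a smooth function $\chi$ with compact support in $(0,1)^k$ that equals $1$ on $[\frac13,\frac23]^k$. Put $\psi_u(y)=(3y_u-1)\chi(y)$ for $u\in[k]$. Let $\mathcal C=\{0,\dots,K-1\}^k$ index the cells of side $1/K$. For $\omega\in[k]^{\mathcal C}$ define
\[
f_\omega(X)=c_0K^{-s}\sum_{c\in\mathcal C}\psi_{\omega_c}(Ky-c).
\]
In the middle of cell $c$, this target reports the coordinate numbered $\omega_c$. The summands have disjoint supports, so derivatives of order $m$ are $O(c_0K^{m-s})$. Hence $f_\omega\in\cB^s$ for a small constant $c_0$. We use $f_\omega$ as the $(1,1)$ entry of the target and set the other entries to zero.

Let $\varepsilon=c_0(\eta/3)^k\frac{\eta}{2k}K^{-s}Q^{-1}$. Suppose, for a contradiction, that each $\omega$ has a network $\cN^\omega\in\overline\cT$ with $\|\cN^\omega_{1,1}-f_\omega\|_{L^1}\le\varepsilon$.

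\textbf{Step 2: Passing to a grid.} Let $P=\mathcal C\times\{0,\dots,Q-1\}^k$. For $(c,z)\in P$ and $\tau\in[0,1]^k$, put
\[
y(c,z,\tau)=\frac1K\Big(c+\frac{\mathbf 1_k}3+\frac{z+\eta\tau}{3Q}\Big).
\]
At this point $f_\omega=c_0K^{-s}Q^{-1}(z_{\omega_c}+\eta\tau_{\omega_c})$. As $\tau$ varies, these points fill disjoint congruent cubes of total measure $(\eta/3)^k$. By Fubini's theorem, there are $X_1$ and $\tau$, depending on $\omega$, such that
\[
g_\omega(c,z)=c_0^{-1}K^sQ\,\cN^\omega_{1,1}\big(X_1,y(c,z,\tau)\big)
\]
satisfies
\[
\frac1{|P|}\sum_{(c,z)\in P}\big|g_\omega(c,z)-z_{\omega_c}-\eta\tau_{\omega_c}\big|\le\frac\eta{2k}.
\]
Call a cell $c$ \emph{good for $\omega$} if the mean of this error over $z$ is at most $\eta$. At most $K^k/(2k)$ cells are not good. On a good cell, $g_\omega(c,\cdot)$ satisfies \eqref{eq:recover} with $u=\omega_c$, because $2\eta=1/(4k)$.

Grouped by tokens, $P$ is a product of $n-1$ sets of size $V$. By \eqref{eq:att}, $g_\omega$ is a decoder whose input is an attention map $\Psi^\omega$ on $P$. Put $\cA_\omega=\cA(\Psi^\omega)$.

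\textbf{Step 3: One family serves few targets.} Fix a family $\cA$ that occurs among the $\cA_\omega$. Its restriction to any cell has order $R$ with constant $22^R$. We claim that each cell $c$ has a value $u(c)\in[k]$ with the following property: if $\cA_\omega=\cA$ and $\omega_c=u(c)$, then $c$ is not good for $\omega$. Otherwise some cell would have, for every $u\in[k]$, a decoder that satisfies \eqref{eq:recover} and whose input induces the restriction of $\cA$. Lemma \ref{lem:decode} would then contradict \eqref{eq:Q}.

So every $\omega$ with $\cA_\omega=\cA$ agrees with the fixed word $(u(c))_{c\in\mathcal C}$ in at most $K^k/(2k)$ places. For uniformly random $\omega$, the number of agreements is binomial with mean $K^k/k$. By Hoeffding's inequality, such $\omega$ form a fraction at most $\exp(-K^k/(2k^2))$ of all words.

Summing over $\cA$ with Lemma \ref{lem:types} gives $1\le\exp(C_2V\log V-K^k/(2k^2))$, contrary to \eqref{eq:K}. Since the $L^p$ norm dominates the $L^1$ norm,
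\[
\err_s(\overline\cT)\ge\varepsilon\gtrsim Q^{-1-s/(n-2)}(\log Q)^{-s/(n-2)}.
\]
Finally $Q\lesssim W^{R\ell/(k-R)}$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Take $\chi$ as above, now in $N$ variables, and let $\mathcal C=\{0,\dots,K-1\}^N$. For $\omega\in\{\pm1\}^{\mathcal C}$, put $f_\omega(X)=c_0K^{-s}\sum_c\omega_c\chi(KX-c)$, which lies in $\cB^s$ for a small constant $c_0$.

Suppose that each $f_\omega$ is within $c_03^{-N}K^{-s}/4$ of some $\cN_{1,1}$ in $L^1$. By Fubini's theorem and Markov's inequality, there is a shift $\tau\in[\frac13,\frac23]^N$ such that $\cN_{1,1}((c+\tau)/K)$ has sign $\omega_c$ for at least three quarters of the cells. By Hoeffding's inequality, one sign vector does this for a fraction at most $\exp(-K^N/8)$ of the words $\omega$. So the networks and shifts together produce at least $\exp(K^N/8)$ sign vectors on $\mathcal C$.

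We now bound the number of sign vectors from above. On a shifted grid, each token takes $K^d$ values. Treat as free parameters the vectors $e_1(X_1)$, the summands of $A_h$ and $Z_h$ in \eqref{eq:att} for all grid pairs $(X_1,X_j)$, the matrices $W_h^{(O)}$, and all later weights. Their number is $q\lesssim K^{2d}+W$, with a constant depending on $D$.

Fix the signs of the preactivations in layers $1,\dots,i-1$ at all grid points. Each of the $WK^N$ preactivations in layer $i$, multiplied by $\prod_hZ_h>0$, is then a fixed polynomial of bounded degree in the parameters. The same holds for the outputs once the signs in all $\ell$ layers are fixed. Applying Lemma \ref{lem:warren} $\ell+1$ times gives at most $(CWK^N)^{(\ell+1)q}$ sign vectors. Hence
\[
K^N\lesssim(K^{2d}+W)\log(WK).
\]
Since $N>2d$, this fails for $K=\lceil C_4(W\log W)^{1/N}\rceil$ with a large constant $C_4$. Therefore $\err_s(\overline\cT)\gtrsim K^{-s}\gtrsim(W\log W)^{-s/N}$.
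\end{proof}

\subsection{Proof of Theorems \ref{thm:poly} and \ref{thm:deep}(ii)}

In both proofs, let $\varepsilon$ be the $L^1$ error and put $\eta=1/(8k)$. We place $k$ entries of the input at $y=(z+\eta\tau)/Q$, where $z\in P=\{0,\dots,Q-1\}^k$ and $\tau\in[0,1]^k$. These points fill a set of measure $\eta^k$.

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Choose $X_1$, $\tau$ and $k$ values $X_2^{(1)},\dots,X_2^{(k)}$ of the second token independently and uniformly, with the first entry $\xi_m$ of $X_2^{(m)}$ restricted to $[\frac{2m-2}{2k},\frac{2m-1}{2k}]$. By averaging, some choice makes the functions $G_m(z)=\cN_{1,1}(X_1,X_2^{(m)},y)$ satisfy
\[
\sum_{m=1}^k Q^{-k}\sum_{z\in P}\Big|G_m(z)-\sum_{i=1}^k\xi_m^{i-1}y_i\Big|\lesssim\varepsilon .
\]
The nodes $\xi_m$ are $1/(2k)$-separated, so the inverse $(\gamma_{u,m})$ of the Vandermonde matrix $(\xi_m^{i-1})$ is bounded by a constant. Put $g_u=Q\sum_m\gamma_{u,m}G_m$. The mean of $|g_u(z)-z_u|$ is at most $\eta+CQ\varepsilon$. Thus \eqref{eq:recover} holds whenever $CQ\varepsilon\le\eta$.

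Each $g_u$ is a decoder of width $kW$ whose input $\Psi$ lists the attention outputs for all $k$ values of the second token. Let $U(z)$ list the parts of $A_h$ and $Z_h$ in \eqref{eq:att} that come from $j\ge3$. These parts do not depend on $m$. The vector $U$ has $H(S+1)$ coordinates, and only $HS$ of them vary in the averaging case. After clearing positive denominators, each member of $\cA(\Psi)$ is the set where a polynomial of degree at most $kH$ in $U$ is positive. So $\cA(\Psi)$ has order $R$ with constant $(22kH)^R$, by Lemma \ref{lem:warren}.

By Lemma \ref{lem:decode}, $CQ\varepsilon\le\eta$ implies $Q^{k-R}\le C_1(kW)^{R\ell}$. Taking the least $Q$ that violates this inequality gives $\varepsilon\gtrsim Q^{-1}\gtrsim W^{-R\ell/(k-R)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}(ii)]
Let $y$ list the entries of the last $\lfloor n/2\rfloor$ tokens. The target asks the first $\lfloor n/2\rfloor$ positions to output $y$. Let $g_u$ be $Q$ times the output entry that should equal $y_u$. By Fubini's theorem, we can fix $\tau$ and the remaining tokens so that the mean of $|g_u(z)-z_u|$ is at most $\eta+CQ\varepsilon$ for every $u$.

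The $i$-th averaging layer adds the same vector to all columns, and this vector lies in a fixed subspace of dimension at most $HS$. Let $t_i(z)\in\R^{HS}$ be its coordinates in a spanning set, and put $\Psi_i=(t_1,\dots,t_i)$. The tokens at the first $\lfloor n/2\rfloor$ positions are fixed. Hence each $g_u$ is a decoder of width $W$ with inputs $\Psi_1,\dots,\Psi_L$, and $\cA(\Psi_i)$ has order $iHS$.

By Lemma \ref{lem:decode}, $CQ\varepsilon\le\eta$ implies $Q^{k-HSL}\le C_1W^{HSL(L+1)/2}$. Taking the least $Q$ that violates this inequality proves the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ayb} N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem{bmm} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{bw} P. L. Bartlett and R. C. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. \emph{Neural Computation} 8, 1996.
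\bibitem{om} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler. \emph{Oriented Matroids}, 2nd edition. Cambridge University Press, 1999.
\bibitem{bg} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numerica} 13, 2004.
\bibitem{defeo} F. de Feo. Approximation theory for Transformers. arXiv:2612.28866, 2026.
\bibitem{dick} J. Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. \emph{SIAM Journal on Numerical Analysis} 46, 2008.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{gp} J. E. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\R^d$. \emph{Discrete \& Computational Geometry} 1, 1986.
\bibitem{gk} M. Griebel and S. Knapek. Optimized tensor-product approximation spaces. \emph{Constructive Approximation} 16, 2000.
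\bibitem{he} X. He, Y. Jiao, X. Lu and J. Z. Yang. Approximation error upper and lower bounds for H\"older class with Transformers. arXiv:2605.07463, 2026.
\bibitem{jiao} Y. Jiao, Y. Lai, D. Sun, Y. Wang and B. Yan. Approximation bounds for Transformer networks with application to regression. arXiv:2504.12175, 2025.
\bibitem{kajitsuka} T. Kajitsuka and I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? \emph{ICLR}, 2024.
\bibitem{laisun} Y. Lai and D. Sun. Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.
\bibitem{raghu} M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. \emph{ICML}, 2017.
\bibitem{sht} C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of Transformers. \emph{NeurIPS}, 2023.
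\bibitem{sh} J. Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks} 137, 2021.
\bibitem{siegel} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{Journal of Machine Learning Research} 24, 2023.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 1968.
\bibitem{yu} P. Yu, H. Jiang, Z. Bao, R. Yu and Q. Li. The effect of attention head count on Transformer approximation. arXiv:2510.06662, 2025.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? \emph{ICLR}, 2020.
\end{thebibliography}

\end{document}
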